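# On the number of risk averse equilibria in sampled markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the equilibria of the two-stage market of Gérard, Leclère and Philpott when its $n$ scenarios are sampled independently. We assume positive prices, a continuous compactly supported scenario density with connected positivity set, and a bounded spectral risk measure other than the expectation. If the unsampled market has only regular equilibria, the expected number of sampled equilibria converges to an explicit constant. This constant always exceeds one, and it can be arbitrarily large even when the unsampled equilibrium is unique. For mean–CVaR with a whole number of tail scenarios, and a unique regular unsampled equilibrium, the count converges in law to an unbounded random variable.

## 1. Introduction

Investment and dispatch in electricity markets are often studied with equilibrium models in which risk averse agents take prices as given (see Ehrenmann and Smeers [7]). Costs and demand vary continuously, and the modeller replaces their distribution by finitely many scenarios before calling a solver.

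When risk trading is complete, equilibria solve a planning problem (see Ralph and Smeers [12]). Otherwise there may be several. Abada et al. [1] study this multiplicity in investment models, and Dimanchev et al. [6] address it by integer programming. Gérard et al. [8] exhibit two stable equilibria and an unstable one with one producer, one consumer and two scenarios. They observe that this occurs on a set of parameters of positive but small measure.

In this paper we ask whether multiplicity in their market disappears when many scenarios are drawn. One might expect so whenever the underlying continuous market has a unique regular equilibrium. We show that sampling itself creates equilibria. Under the density and positive-price assumptions of Section 2.3, we prove the following.

- For every bounded spectral risk measure other than the expectation, the expected number of equilibria tends to an explicit limit greater than one if the continuous equilibria are regular. Otherwise it tends to infinity (Theorem 5).
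- For mean–CVaR with a whole number of tail scenarios, and a unique regular continuous equilibrium, the number of equilibria has a limit law with unbounded support. The expected diameter of the equilibrium set is $O(1/n)$ (Theorem 7).

Convergence results for sampled equilibrium conditions, such as those of King and Rockafellar [10] and Cherukuri [5], locate solutions without counting them. The closest counting result we know is that of Nair et al. [11], who use a local Poisson approximation for the crossings of an empirical distribution function. Here the jumps come from pairs of scenarios exchanging ranks, and they are dependent. We use the Kac–Rice method (see Azaïs and Wschebor [3]) and the conditional independence of concomitants of order statistics (Bhattacharya [4]). The random lines in our limit law form a colliding particle system of the kind introduced by Harris [9].

Section 2 sets out the model. Section 3 identifies equilibria with the sign changes of a scalar function, and Section 4 counts them. The appendices contain three probabilistic estimates and the stability analysis.

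### 1.1. Notation

We write $t^+=\max(t,0)$, and $Z_{(1)}\le\dots\le Z_{(n)}$ for order statistics. The positive constants $C$ and $\eta$ may change from line to line. They do not depend on $n$, on the first-stage decision, or on any index. Estimates are for large $n$.

## 2. Statement of problem

### 2.1. The market

We use the model of [8]. A producer chooses $x\ge0$ at cost $cx^2/2$, where $c>0$. A scenario $(V,c_r,r)\in(0,\infty)^3$ is then revealed. The producer adds $x_r\ge0$ at cost $c_rx_r^2/2$, and a consumer buys $y\ge0$ with utility $Vy-ry^2/2$. Risk is not traded.

An *equilibrium* is a scenario-dependent price $\pi$ at which optimal decisions satisfy
$$0\le x+x_r-y\ \perp\ \pi\ge0 .$$
As in the computations of [8], second-stage decisions are optimal in each scenario. Thus $x_r=\pi/c_r$ and $y=(V-\pi)^+/r$, and $x$ solves
$$\max_{\xi\ge0}\ \mathbb F\big[\xi\pi+\pi^2/(2c_r)\big]-c\xi^2/2, \tag{1}$$
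where $\mathbb F$ is the producer's risk measure.

We describe a scenario by $\theta=(a,b,\gamma)$, where
$$a=\frac{Vc_r}{c_r+r},\qquad b=\frac{rc_r}{c_r+r},\qquad \gamma=\frac1{c_r}.$$
Put
$$p(x)=a-bx,\qquad P(x)=xp(x)+\tfrac12\gamma p(x)^2,\qquad S(x)=P'(x)=p(x)-b\big(x+\gamma p(x)\big).$$
Given $x$, the unique clearing price is $p(x)^+$. When it is positive, $P(x)$ is the producer's profit before first-stage cost.

### 2.2. Risk measures

We take $\mathbb F$ to be *spectral* (Acerbi [2]):
$$\mathbb F[Z]=\int_0^1\phi(u)\,q_Z(u)\,du .$$
Here $q_Z$ is the quantile function of $Z$, and $\phi\ge0$ is nonincreasing with integral one. Throughout, $\phi$ is bounded and $\mathbb F$ is not the expectation. We may therefore write $\phi(u)=\nu([u,1])$ for a finite measure $\nu$ on $(0,1]$ with $\nu((0,1))>0$.

With $n$ equally likely scenarios,
$$\mathbb F[Z]=\sum_jw_jZ_{(j)},\qquad w_j=\int_{(j-1)/n}^{j/n}\phi(u)\,du .$$
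*Mean–CVaR* is the case
$$\phi=1-\lambda+(\lambda/\alpha)\mathbf 1_{(0,\alpha]},\qquad \lambda\in(0,1],\quad \alpha\in(0,1).$$
The example of [8] has $n=2$ and $\lambda=\alpha=1/2$.

### 2.3. Continuous and sampled markets

The following assumptions hold in all our statements.

**(A1)** The scenario $(V,c_r,r)$ has a continuous density with compact support in $(0,\infty)^3$, and the set where this density is positive is connected.

**(A2)** There is $\bar x>0$ such that $0<p(\bar x)<c\bar x$ on the support.

Given (A1), assumption (A2) holds for all large enough $c$.

The *continuous market* has this scenario law. The *sampled market* gives probability $1/n$ to each of $n$ independent draws $\theta_1,\dots,\theta_n$. Its number of equilibria is denoted by $N_n$.

## 3. Equivalence between equilibria and sign changes

Let $I=[0,\bar x]$. At the prices $p(0)>0$, the decision $0$ does not solve (1). For $x\ge\bar x$ all clearing prices are below $cx$, so $x$ does not solve (1). In both markets, equilibria therefore correspond to the points $x\in(0,\bar x)$ that solve (1) with $\pi=p(x)$.

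### 3.1. The continuous case

For $x\in I$, the map $\theta\mapsto(P,p,S)(x)$ has the smooth inverse
$$\gamma=\frac{2(P-xp)}{p^2},\qquad b=\frac{p-S}{x+\gamma p},\qquad a=p+bx. \tag{2}$$
Hence $(P,p,S)(x)$ has a compactly supported density, jointly continuous in $x$ and its arguments. By (A1), the density of $P(x)$ is positive exactly on an interval.

Let $H_x$ be the distribution function of $P(x)$. Then $U(x)=H_x(P(x))$ is uniform on $(0,1)$. Define:

- $f(x,u)$, the density of $P(x)$ at its $u$-quantile;
- $\mu_{x,u}$, the law of $(p(x),S(x))$ given $U(x)=u$.

On $I\times(0,1)$, the function $f$ is positive, bounded and continuous. The law $\mu_{x,u}$ has a continuous density that varies continuously with $(x,u)$.

**Proposition 1.** *The equilibria of the continuous market are the zeros in $I$ of*
$$g(x)=\mathbb E[\phi(U(x))\,p(x)]-cx .$$
*This function is $C^1$, satisfies $g(0)>0>g(\bar x)$, and has derivative*
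$$g'(x)=-c-\mathbb E[\phi(U(x))\,b]-\int_{(0,1)}f(x,u)\operatorname{Cov}_{\mu_{x,u}}(p,S)\,\nu(du). \tag{3}$$

*Proof.* The variable $P(x)+tp(x)$ has a continuous law. Let $U^t$ be its uniform rank. By the rearrangement inequality, $\mathbb E[\phi(U^t)p(x)]$ is a supergradient of the concave function $t\mapsto\mathbb F[P(x)+tp(x)]$. It is continuous in $t$ by dominated convergence, so it is the derivative. The optimality condition for (1) is thus $g(x)=0$. The signs at $0$ and $\bar x$ follow from (A2).

For continuous $\psi(\theta)$, let $G_\psi(x,v)=\mathbb E[\psi\mathbf 1\{P(x)\le v\}]$. Integrating first over $\gamma\le2(v-xp)/p^2$ shows that $G_\psi$ is $C^1$, with
$$\partial_vG_\psi=H_x'(v)\,\mathbb E[\psi\mid P(x)=v],\qquad \partial_xG_\psi=-H_x'(v)\,\mathbb E[\psi S(x)\mid P(x)=v]. \tag{4}$$
Taking $\psi=1$, the $u$-quantile of $P(x)$ has derivative $\mathbb E_{\mu_{x,u}}S$ in $x$. Hence, for $u<1$, the function $T(x,u)=\mathbb E[p(x)\mathbf 1\{U(x)\le u\}]$ satisfies
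$$\partial_xT=-\mathbb E[b\mathbf 1\{U(x)\le u\}]-f(x,u)\operatorname{Cov}_{\mu_{x,u}}(p,S).$$
Also $\partial_xT(x,1)=-\mathbb Eb$. These derivatives are bounded and continuous in $x$, and $g=\int T\,d\nu-cx$. ∎

We call an equilibrium $x^*$ of the continuous market *regular* if $g'(x^*)\ne0$.

### 3.2. The sampled case

Let $p_{[j]}(x)$ be the price in the scenario with the $j$-th smallest profit at $x$, and set
$$g_n(x)=\sum_jw_j\,p_{[j]}(x)-cx .$$
A *crossing* is a point of $I$ at which two profit curves $P_i$ meet.

**Proposition 2.** *Almost surely, the sampled equilibria are the sign changes of $g_n$, and*
$$N_n=1+2M_n,\qquad M_n\le n(n-1),$$
*where $M_n$ counts the crossings with $g_n(x-)<0<g_n(x+)$. These $M_n$ upward equilibria are unstable for the tâtonnement $\dot\pi=y-x-x_r$. The others are locally asymptotically stable.*

*Proof.* Given all the $(a_i,b_i)$, the $\gamma_i$ have a joint density, so any prescribed point is almost surely not a crossing. This applies to the ends of $I$, to the points where two prices agree, and to the zeros of the $n!$ possible affine pieces of $g_n$.

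Conditioning on everything except one $\gamma_i$ shows that two different pairs never cross at the same point. Moreover, $P_1(x)=P_2(x)$ can be written as $\gamma_1=\Gamma(x)$, with $\Gamma$ smooth and not depending on $\gamma_1$. A tangency makes $\gamma_1$ a critical value of $\Gamma$, which has probability zero by Sard's theorem. The curves are parabolas, so each pair crosses at most twice.

The superdifferential of the objective (1) at $\xi=x$, with $\pi=p(x)$, is therefore the interval with endpoints $g_n(x-)$ and $g_n(x+)$. Between crossings $g_n$ is affine and strictly decreasing, and $g_n(0)>0>g_n(\bar x)$. Sign changes alternate in direction, which gives the count. Stability is proved in Appendix B. ∎

Suppose that scenarios 1 and 2 cross at ranks $j$ and $j+1$, with $S_1>S_2$. Scenario 1 is the lower one before the crossing, so
$$g_n(x+)-g_n(x-)=e_j\,(p_2-p_1),\qquad e_j=w_j-w_{j+1}\in[0,C/n]. \tag{5}$$

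## 4. Multiple equilibria in sampled markets

### 4.1. Two estimates

The next two lemmas are proved in Appendix A. The normal limit in the first is of a classical type (see Yang [13]).

**Lemma 3.**

1. *Inserting a scenario anywhere in the list ordered by profit changes $g_n(x)$ by at most $C/n$.*
2. *For $x\in I$, $\mathbb E\exp\big(\eta n(g_n(x)-g(x))^2\big)\le C$.*
3. *There is a continuous $\sigma>0$ on $I$ such that, if $x_n\to x$, then $\sqrt n\,(g_n-g)(x_n)$ converges in law to the centred normal law with variance $\sigma(x)^2$. We denote its density by $\mathcal N_x$.*
4. *For fixed $\varepsilon>0$, $\mathbb P\big(\sup_{x,j}|U_{(j)}(x)-j/n|>\varepsilon\big)\le Ce^{-\eta n}$.*

**Lemma 4.** *Fix $\beta,B>0$. Let $X_1,\dots,X_m$ be independent, with $\beta n\le m\le n$, $|X_i|\le B$, and densities at most $B$. Then $n^{-1/2}\sum_i(X_i-\mathbb EX_i)$ has a density $\zeta$ with*
$$\zeta(t)\le Ce^{-\eta t^2},\qquad |\zeta(t)-\zeta(t')|\le C\big(|t-t'|+n^{-1/2}\big). \tag{6}$$

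We also use two elementary facts.

**(F1)** Suppose that $\mathbb Ee^{\eta(Y-z)^2}\le C$ and that $\bar Y$ is a conditional expectation of $Y$. Then $\mathbb Ee^{-\eta\bar Y^2}\le Ce^{-\eta z^2/2}$. This follows from $\bar Y^2\ge z^2/2-(\bar Y-z)^2$ and Jensen's inequality.

**(F2)** Suppose that finite measures have densities satisfying the second bound in (6), and converge weakly to a measure with a continuous density. Then the densities converge pointwise, as one sees by averaging over a short interval.

### 4.2. Expected number of equilibria

Let $(p_1,S_1)$ and $(p_2,S_2)$ be independent with law $\mu_{x,u}$. Define
$$\kappa(x,u)=f(x,u)\,\mathbb E\big[(S_1-S_2)^+(p_2-p_1)^+\big],\qquad \kappa(x)=\int_{(0,1)}\kappa(x,u)\,\nu(du).$$
Thus $\kappa$ measures the disagreement between price and profit slope among equally profitable scenarios. Since $\mu_{x,u}$ has a density, $\kappa(x)>0$ for every $x\in I$.

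**Theorem 5.** *Assume (A1) and (A2), and let $\mathbb F$ be a bounded spectral risk measure other than the expectation. If all equilibria of the continuous market are regular, then*
$$\lim_{n\to\infty}\mathbb EN_n=1+2\sum_{x^*:\,g(x^*)=0}\frac{\kappa(x^*)}{|g'(x^*)|}\ >\ 1. \tag{7}$$
*Otherwise $\mathbb EN_n\to\infty$. In all cases $\mathbb EN_n=O(\sqrt n)$.*

The theorem follows from a local statement.

**Proposition 6.** *The expected number of upward equilibria in a subinterval of $I$ is, up to $O(e^{-\eta n})$, the integral over it of a function $\rho_n\ge0$ with*
$$\rho_n(x)\le C\sqrt n\,e^{-\eta ng(x)^2}. \tag{8}$$
*If $x_n\to x$ and $\sqrt n\,g(x_n)\to z\in\mathbb R$, then $\rho_n(x_n)/\sqrt n\to\kappa(x)\mathcal N_x(z)$.*

*Proof. Step 1: a counting formula.* Choose $\delta\in(0,1/3)$ with $\phi(2\delta)>0$. Let $\mathcal D_x$ be the event that $U_{(i)}(x)\in[\delta/2,3\delta]$ for all $i\in[\delta n,2\delta n]$. We count only the upward equilibria $x$ at which $\mathcal D_x$ holds. By Lemma 3(4) and $M_n\le n^2$, the expected loss is exponentially small.

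For any measurable $\Phi\ge0$ depending on $x$ and the sample,
$$\mathbb E\sum_{\substack{x:\,P_1(x)=P_2(x)\\ S_1(x)>S_2(x)}}\Phi=\int_I\int_0^1f(x,u)\,\mathbb E\big[(S_1-S_2)^+\Phi\mid U_1(x)=U_2(x)=u\big]\,du\,dx .$$
This is the change of variable $\gamma_1=\Gamma(x)$, for which $|\Gamma'|=|S_1-S_2|/(\partial P_1/\partial\gamma_1)$. The denominator converts the density of $\gamma_1$ into that of $P_1(x)$.

On the right, $u$ and the other $n-2$ values $U_i(x)$ are $n-1$ independent uniform variables. We split according to the rank $j$ of $u$ among them. Let $\mathbb E_{x,j}$ refer to the resulting experiment:

- Draw $n-1$ scenarios and order them by profit at $x$.
- Call the $j$-th one scenario 1, and let $u$ be its $U$-value.
- Insert just after it a scenario 2 with the same profit and an independent mark $(p_2,S_2)\sim\mu_{x,u}$.

This list is the order at $x-$. Summing over the $n(n-1)$ ordered pairs and using (5), we obtain the intensity
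$$\rho_n(x)=n\sum_{j=1}^{n-1}\mathbb E_{x,j}\Big[\mathbf 1_{\mathcal D_x}f(x,u)(S_1-S_2)^+\,\mathbf 1\{-e_j(p_2-p_1)<g_n(x-)<0\}\Big].$$

*Step 2: smoothing.* Let $Y=\sqrt n\,g_n(x-)$. By Lemma 3(1), $Y$ is within $Cn^{-1/2}$ of $\sqrt n\,g_{n-1}(x)$, computed from an ordinary sample. Hence parts (2) and (3) of that lemma hold for $Y-\sqrt n\,g(x)$, uniformly in $j$.

Given the $U$-values, the marks $(p,S)$ are independent with laws $\mu_{x,U}$. Condition on the $U$-values and on all marks except those with ranks in $[\delta n,2\delta n]\setminus\{j,j+1\}$. On $\mathcal D_x$, the remaining variables $nw_ip_{[i]}$ satisfy the hypotheses of Lemma 4. So $Y$ has a conditional density $\zeta$ satisfying (6) after translation by its conditional mean $\bar Y$.

Put $A=f(x,u)(S_1-S_2)^+(p_2-p_1)^+$. The event in the intensity restricts $Y$ to an interval of length $\sqrt n\,e_j(p_2-p_1)^+\le Cn^{-1/2}$ ending at $0$. Let $\tilde\zeta$ be the average of $\zeta$ over this interval, or $\zeta(0)$ if the length is zero. Then
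$$\frac{\rho_n(x)}{\sqrt n}=\sum_jne_j\,\mathbb E_{x,j}\big[\mathbf 1_{\mathcal D_x}A\,\tilde\zeta\big]. \tag{9}$$
Here $A\le C$, $\sum_jne_j\le\phi(0+)$ and $\tilde\zeta\le Ce^{-\eta\bar Y^2}$. Now (F1) gives (8).

*Step 3: the limit.* Take $x_n$ as in the statement, and let $j/n\to u_0\in(0,1)$. By (6), $\tilde\zeta=\zeta(0)+O(n^{-1/2})$.

Removing the price terms of scenarios 1 and 2 changes $Y$ by $O(n^{-1/2})$. Given the $U$-values, what remains is independent of $A$. The conditional mean of $A$ is $\kappa(x_n,u)$, which tends to $\kappa(x,u_0)$ in probability. Also, $\mathcal D_{x_n}$ has probability tending to one. Testing against bounded Lipschitz functions, we conclude that
$$\mathbb E_{x_n,j}\big[\mathbf 1_{\mathcal D_{x_n}}A\,;\,Y\in dt\big]\ \longrightarrow\ \kappa(x,u_0)\,\mathcal N_x(t-z)\,dt\quad\text{weakly}.$$
The left side has density $\mathbb E_{x_n,j}[\mathbf 1_{\mathcal D_{x_n}}A\zeta(t)]$. By (F2), the expectation in (9) tends to $\kappa(x,u_0)\mathcal N_x(z)$.

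This holds for every sequence $j/n\to u_0\in(0,1)$, and the expectations are uniformly bounded. Since $\sum_{i\le j}ne_i=nw_1-nw_{j+1}$, the measures with mass $ne_j$ at $j/n$ converge weakly on $[0,1]$ to the restriction of $\nu$ to $(0,1)$. Passing to the limit in (9) ends the proof. ∎

*Proof of Theorem 5.* We have $\mathbb EN_n=1+2\int_I\rho_n+o(1)$, which is $O(\sqrt n)$ by (8).

If all zeros of $g$ are regular, they are finitely many, and $|g(x)|$ is at least $\eta$ times the distance to the nearest one. Near a zero $x^*$, substitute $x=x^*+t/\sqrt n$. By dominated convergence, its contribution to $\int\rho_n$ tends to
$$\kappa(x^*)\int_{\mathbb R}\mathcal N_{x^*}\big(g'(x^*)t\big)\,dt=\frac{\kappa(x^*)}{|g'(x^*)|}.$$
If $g'(x^*)=0$ at some zero, the same substitution and Fatou's lemma give an infinite limit. ∎

### 4.3. Limit law for mean–CVaR

A mean greater than one could be caused by rare samples with many equilibria. We now exclude this for mean–CVaR.

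Suppose that the continuous market has a unique equilibrium $x^*$ and that it is regular, so that $g'(x^*)<0$. Write
$$f_*=f(x^*,\alpha),\qquad \mu=\mu_{x^*,\alpha},\qquad d=c+\mathbb E[\phi(U(x^*))\,b].$$

Consider random lines $t\mapsto v_i+S_it$, $i\in\mathbb Z$, each carrying a price $p_i$. Here $v_0=0$, the gaps $v_{i+1}-v_i$ are exponential with rate $f_*$, and the marks $(p_i,S_i)$ have law $\mu$. All gaps and marks are independent.

Let $\mathcal L(0)=\{i\le0\}$. At a time $t$ without ties, let $\mathcal L(t)$ be the unique set of lines that lie below all the others and that differs from $\mathcal L(0)$ by equal finite numbers of additions and removals. It exists because the slopes are bounded. Define
$$X(t)=-d\,t+\frac\lambda\alpha\Big(\sum_{i\in\mathcal L(t)\setminus\mathcal L(0)}p_i-\sum_{i\in\mathcal L(0)\setminus\mathcal L(t)}p_i\Big).$$

**Theorem 7.** *Assume (A1) and (A2). Let $\mathbb F$ be mean–CVaR with $\alpha$ rational, and let $n\to\infty$ with $k=\alpha n$ an integer. Suppose that the continuous market has a unique equilibrium $x^*$, which is regular.*

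1. *$\mathbb EN_n^2$ is bounded, and the diameter $\Delta_n$ of the set of sampled equilibrium decisions satisfies $\mathbb E\Delta_n=O(1/n)$.*
2. *$N_n$ converges in law to an odd-valued variable $N$ with mean (7), and*
$$\mathbb P(N=m)=\frac1{|g'(x^*)|}\int_{\mathbb R}\mathbb P\big(z+X\text{ has exactly }m\text{ sign changes on }\mathbb R,\text{ the first in }[0,1)\big)\,dz .$$
3. *$\mathbb P(N\ge m)>0$ for every $m$. In particular, the probability of multiple equilibria has a positive limit.*

The proof uses one more estimate from Appendix A.

**Lemma 8.** *In the setting of Theorem 7, there is an interval $J$ centred at $x^*$ such that, for $x<x+h$ in $J$,*
$$\mathbb P\big(g_n(x+h)-g_n(x)>g'(x^*)h/2\big)\le Ce^{-\eta nh}.$$

*Proof of Theorem 7. Step 1: blocks.* Shrinking $J$, choose a box $B$ in the coordinates $(a,b,\gamma)$ on which the density is bounded below and $U(x)\le\alpha/2$ for all $x\in J$.

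Let $J'$ be the middle half of $J$. Except with exponentially small probability, $g_n$ has the sign of $g$ at both ends of $J'$, by Lemma 3(2), and has no upward equilibrium outside $J'$, by (8). All equilibria then lie in $J'$.

Let $x_l=x^*+l/n$, and consider the blocks $[x_l,x_{l+1})$ that meet $J'$. Let $Q_l$ be the number of equilibria in block $l$. Let $D_l$ be one plus the number of jumps of $g_n$ in it. Then
$$Q_l\le2D_l,\qquad Q_l>0\ \Longrightarrow\ |g_n(x_l)|\le CD_l/n. \tag{10}$$

Every moment of $D_l$ is bounded. Indeed, a jump requires two curves to meet at height $P_{(k)}$. The curves and $P_{(k)}$ are uniformly Lipschitz, so both scenarios satisfy $|U_i(x_l)-U_{(k)}(x_l)|\le C/n$. If more than $2t$ scenarios satisfy this, then $U_{(k+t)}-U_{(k)}$ or $U_{(k)}-U_{(k-t)}$ is at most $C/n$. Each of these spacings has the law of $U_{(t)}$, so this has probability at most $2C^t/t!$. Finally, each pair crosses at most twice.

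*Step 2: a random level.* Let $\mathcal H$ record which scenarios lie in $B$, together with all parameters except the intercepts $a_i$ of those scenarios. Let $\mathcal E$ be the event that:

- at least $n\mathbb P(B)/2$ scenarios lie in $B$;
- for each $x\in J$, fewer than $k$ scenarios have $U_i(x)\le\alpha/2$;
- $D_l\le\sqrt n$ for every block.

By Hoeffding's inequality, Lemma 3(4) and Step 1, the complement of $\mathcal E$ has probability $O(n^{-q})$ for every $q$. Since $N_n\le2n^2$, it is negligible in what follows.

The first two conditions are $\mathcal H$-measurable. Under them, the $k$ lowest scenarios at each $x\in J$ are those in $B$ together with the lowest of the others. The hidden intercepts therefore affect $g_n$ on $J$ only through an additive constant. It follows that $\mathcal E\in\mathcal H$, and that on $\mathcal E$ the $D_l$ and the increments of $g_n$ on $J$ are $\mathcal H$-measurable.

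Given $\mathcal H$, the hidden intercepts are independent with bounded densities. On $\mathcal E$, Lemma 4 gives $Y_l=\sqrt n\,g_n(x_l)$ a conditional density $\zeta_l$. It satisfies (6) after translation by $\bar Y_l=\mathbb E[Y_l\mid\mathcal H]$.

*Step 3: second moments.* By (10), $Q_lQ_{l'}>0$ implies the event
$$\mathcal C=\big\{|g_n(x_l)-g_n(x_{l'})|\le C(D_l+D_{l'})/n\big\}.$$
Lemma 8 and the moment bounds give
$$\mathbb P(\mathcal C)\le Ce^{-\eta|l-l'|}+\mathbb P\big(D_l+D_{l'}\ge\eta|l-l'|\big)\le C(1+|l-l'|)^{-9}.$$
On $\mathcal E$ the event $\mathcal C$ is $\mathcal H$-measurable. The event $|Y_l|\le CD_l/\sqrt n$ has conditional probability at most $CD_ln^{-1/2}e^{-\eta\bar Y_l^2}$. Hölder's inequality with three equal exponents and (F1) now yield
$$\mathbb E[\mathbf 1_{\mathcal E}Q_lQ_{l'}]\le\frac C{\sqrt n}\,\mathbb E\big[D_l^2D_{l'}\,\mathbf 1_{\mathcal C}\,e^{-\eta\bar Y_l^2}\big]\le\frac{Ce^{-\eta l^2/n}}{\sqrt n\,(1+|l-l'|)^3}. \tag{11}$$
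Thus $\sum_{l,l'}(1+|l-l'|)\,\mathbb E[\mathbf 1_{\mathcal E}Q_lQ_{l'}]\le C$. This bounds both $\mathbb EN_n^2$ and $n\mathbb E\Delta_n$, and proves part 1.

*Step 4: local patterns.* Fix an integer $K\ge0$. Let $\mathcal A$ be a condition on the numbers of sign changes of a function in the intervals $[i,i+1)$, $|i|\le K$, which requires at least one in $[0,1)$. For a function $F$, let $\Lambda(F)$ be the Lebesgue measure of $\{z: z+F\text{ satisfies }\mathcal A\}$. Put
$$X_{n,l}(t)=n\big(g_n(x_l+t/n)-g_n(x_l)\big).$$
Let $\mathcal A_l$ be the event that $ng_n(x_l)+X_{n,l}$ satisfies $\mathcal A$, and let $W_n=\sum_l\mathbf 1_{\mathcal A_l}\le N_n$. We claim that
$$\mathbb EW_n\to\mathbb E\Lambda(X)/|g'(x^*)|. \tag{12}$$

Only levels $|z|\le CD_l$ contribute to $\Lambda(X_{n,l})$. So these variables are uniformly integrable, and conditioning on $\mathcal H$ and using (6) gives
$$\sqrt n\,\mathbb P(\mathcal E\cap\mathcal A_l)=\mathbb E\big[\mathbf 1_{\mathcal E}\Lambda(X_{n,l})\,\zeta_l(0)\big]+O(n^{-1/2}). \tag{13}$$

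Let $l/\sqrt n\to s$. To find the joint limit of $\Lambda(X_{n,l})$ and $Y_l$, set $R=\lfloor n^{1/4}\rfloor$. Condition on the scenarios whose ranks $j$ at $x_l$ satisfy $|j-k|\ge R$. This determines $Y_l$ up to $O(R/\sqrt n)=o(1)$.

The other $2R-1$ values of $U$ are uniform order statistics in $(U_{(k-R)},U_{(k+R)})$. In probability, this interval shrinks to $\alpha$ and has length $(1+o(1))2R/n$. Conditionally, any fixed number of profit gaps around rank $k$, multiplied by $n$, therefore converge to independent exponentials of rate $f_*$. Their marks converge jointly with them to independent draws from $\mu$.

For bounded $t$, the curves $n\big(P_i(x_l+t/n)-P_{(k)}(x_l)\big)$ are within $O(1/n)$ of straight lines in the $C^1$ norm. Only those starting within a bounded distance of $0$ can reach rank $k$, and their number is tight. Between jumps, the slope of $X_{n,l}$ tends to $-d$ in probability by the law of large numbers.

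Almost surely, the limiting lines cross transversally at distinct noninteger times. At such a configuration, for all but finitely many $z$, the counts of sign changes are unchanged by small perturbations. So $\Lambda$ is continuous there.

Hence $\Lambda(X_{n,l})$ converges in law to $\Lambda(X)$ and is asymptotically independent of $Y_l$. By Lemma 3(3) and (F2), expression (13) tends to $\mathbb E\Lambda(X)\,\mathcal N_{x^*}(g'(x^*)s)$. By (11) with $l'=l$, it is at most $Ce^{-\eta l^2/n}$. Summing over $l$ with dominated convergence gives (12).

*Step 5: the limit law.* Let $\mathcal A$ require no sign change in $[-K,0)$, at least one in $[0,1)$, and exactly $m$ in $[0,K+1)$. If all equilibria lie in $J'$ and $n\Delta_n\le K$, then $W_n=\mathbf 1\{N_n=m\}$. Part 1 and the Cauchy–Schwarz inequality give
$$|\mathbb EW_n-\mathbb P(N_n=m)|\le\mathbb E[N_n\mathbf 1\{n\Delta_n>K\}]+o(1)\le CK^{-1/2}+o(1).$$
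Apply (12) and then let $K\to\infty$. Dominated convergence applies because the relevant levels satisfy $|z|\le\sup_{[0,1]}|X|$, which is integrable. This gives the formula in part 2. The bound on $\mathbb EN_n^2$ gives tightness and convergence of the means.

*Step 6: unbounded support.* Now let $\mathcal A$ require at least $m$ sign changes in $[0,1)$. Take a rectangle on which $\mu$ has positive density. Give lines $0,\dots,m$ marks inside it, with decreasing slopes and with prices alternating between two values $p^-<p^+$.

Choose their intercepts so that they appear in this order on their lower envelope, with all $m$ breakpoints in $(0,\tau)$, where $\tau<1$. Take the two adjacent gaps so large that no other line meets them during $[0,1]$. On this interval, $\mathcal L(t)$ consists of the lines $i<0$ and the line on the envelope.

Then $X$ makes $m$ jumps of size $(\lambda/\alpha)(p^+-p^-)$ with alternating signs, during which it drifts by at most $d\tau$. For small $\tau$, a whole interval of levels satisfies $\mathcal A$. This persists under small perturbations, so $\mathbb E\Lambda(X)>0$. Since $W_n\le N_n\mathbf 1\{N_n\ge m\}$, we have
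$$\mathbb P(N_n\ge m)\ge(\mathbb EW_n)^2/\mathbb EN_n^2 .$$
Part 3 follows from (12) and part 1. ∎

### 4.4. An example

We show that, for every $\mathbb F$ in Theorem 5, the limit (7) can be arbitrarily large while the continuous equilibrium is unique and $g'(x^*)$ stays close to $-2$.

Take $c=1$ and $\bar x=3/2$. Let $Z_1,Z_2,Z_3$ be independent with density $(1-|z|)^+$. For $0<\varepsilon\le\delta$, define the scenario through (2) by
$$(P,p,S)(1)=\big(\tfrac54+\varepsilon Z_1,\ 1+\delta Z_2,\ -\tfrac12+\delta Z_3\big).$$
Then $(V,c_r,r)=(4,2,2)+O(\delta)$ and $b=1+O(\delta)$, so (A1) and (A2) hold for small $\delta$. With $U=U(1+h)$,
$$g(1+h)=\delta\,\mathbb E[\phi(U)Z_2]-h\big(1+\mathbb E[\phi(U)b]\big).$$
Independence gives $g(1)=0$.

For $h\ne0$, the profit $P(1+h)$ equals a constant plus $\varepsilon Z_1+\delta hZ_3+O(\delta h^2)$. The variable $\varepsilon Z_1+\delta hZ_3$ has density at most $1/(\delta|h|)$. Its uniform rank $\tilde U$ therefore satisfies $|U-\tilde U|\le C|h|$. As $\phi$ is monotone and bounded, $\mathbb E|\phi(U)-\phi(\tilde U)|\le C|h|$. Since $\tilde U$ is independent of $Z_2$, we obtain
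$$g(1+h)=-h\,(2+O(\delta)),$$
uniformly in $h$ and $\varepsilon$. For small $\delta$, the only continuous equilibrium is thus $x^*=1$, and it is regular.

We have $f(1,u)=\sqrt{2\min(u,1-u)}/\varepsilon$ and $\mathbb E(Z_1-Z_2)^+=7/30$. Formula (7) becomes
$$\lim_n\mathbb EN_n=1+(1+O(\delta))\,\frac{49}{900}\,\frac{\delta^2}{\varepsilon}\int_{(0,1)}\sqrt{2\min(u,1-u)}\,\nu(du),$$
which tends to infinity as $\varepsilon\to0$. For $\lambda=\alpha=1/2$, as in [8], the integral equals one.

**Remark 1.** Suppose that $|g(x)|\sim\beta|x-x^*|^q$ near a zero $x^*$, with $\beta>0$ and $q>1$. Substitute $x=x^*+tn^{-1/(2q)}$ in Proposition 6. The expected number of unstable equilibria near $x^*$ is then asymptotic to
$$n^{(q-1)/(2q)}\,\kappa(x^*)\int_{\mathbb R}\mathcal N_{x^*}(\beta|t|^q)\,dt .$$

**Remark 2.** Some condition such as (A1) is needed. If only $V$ is random and prices are positive, distinct profit curves never cross in $I$, and $N_n=1$.

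**Remark 3.** For spectra other than mean–CVaR, we determine the limit of the mean but do not establish a limit law.

## Appendix A. Analytical estimates

### A.1. Proof of Lemma 3

Put $\chi_j(u)=\min\big(1,(nu-j+1)^+\big)$ and $T_n(x,u)=n^{-1}\sum_j\chi_j(u)\,p_{[j]}(x)$. Then $g_n=\int T_n\,d\nu-cx$. The quantity $nT_n(x,u)$ is the sum of the first $nu$ prices in the list, the last one counted fractionally. An insertion changes it by at most $C$, which proves part 1.

Let $\bar p_x(u)$ be the mean price under $\mu_{x,u}$, with $\bar p_x(1)=0$. Let $K_u$ be the number of $i$ with $U_i(x)\le u$. Then
$$T_n(x,u)=u\,\bar p_x(u)+\frac1n\sum_i\big(p_i(x)-\bar p_x(u)\big)\mathbf 1\{U_i(x)\le u\}+R_n,$$
$$R_n=\frac1n\sum_j\big(\chi_j(u)-\mathbf 1\{j\le K_u\}\big)\big(p_{[j]}(x)-\bar p_x(u)\big).$$
The first two terms together have mean $T(x,u)$. Since $\sum_j|\chi_j(u)-\mathbf 1\{j\le K_u\}|=|K_u-nu|$, we have $\mathbb E|R_n|\le Cn^{-1/2}$. Hence $|\mathbb Eg_n-g|\le Cn^{-1/2}$. Part 2 follows from part 1 and McDiarmid's bounded differences inequality.

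For $u=1$ we have $R_n=0$. Fix $u<1$. Given the $U$-values, the prices are independent. Replacing each $p_{[j]}$ in $R_n$ by $\bar p_x(U_{(j)})$ therefore causes an $L^1$ error of at most
$$Cn^{-1}\big(\mathbb E|K_u-nu|\big)^{1/2}=O(n^{-3/4}).$$
The $U_{(j)}$ that occur in $R_n$ tend uniformly to $u$ in probability. The function $\bar p$ is bounded, and uniformly continuous near $I\times\{u\}$. The Cauchy–Schwarz inequality then gives $\sqrt n\,\mathbb E|R_n|\to0$, uniformly in $x$.

Integrating in $u$ with dominated convergence,
$$\sqrt n\,(g_n-g)(x)=n^{-1/2}\sum_i\big(\Psi_x(\theta_i)-\mathbb E\Psi_x\big)+o(1)\quad\text{in }L^1,$$
uniformly in $x$, where
$$\Psi_x=\int\big(p(x)-\bar p_x(u)\big)\mathbf 1\{U(x)\le u\}\,\nu(du).$$
The variables $\Psi_x$ are uniformly bounded, and $\sigma(x)^2=\operatorname{Var}\Psi_x$ is continuous by dominated convergence. Since $\Psi_x-\phi(U)p$ is a function of $U$,
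$$\sigma(x)^2\ge\mathbb E\big[\phi(U)^2\operatorname{Var}(p\mid U)\big]>0.$$
Lindeberg's theorem gives part 3.

Finally, $U(x)$ is Lipschitz in $x$, uniformly in the scenario. The Dvoretzky–Kiefer–Wolfowitz inequality at the points of a finite grid of $I$ gives part 4. ∎

### A.2. Proof of Lemma 4

Let $\hat f_i$ be the characteristic function of $X_i$, and let $D$ be the difference of two independent copies of $X_i$. Then $|D|\le2B$, and $D$ has density at most $B$.

For $t\ne0$ and $0<\varepsilon<1$, the probability that $tD$ lies within $\varepsilon\min(|t|,1)$ of $2\pi\mathbb Z$ is therefore at most $C\varepsilon$. Choose $\varepsilon$ to make this at most $1/2$. As $1-|\hat f_i(t)|^2=\mathbb E(1-\cos tD)$, we get
$$|\hat f_i(t)|\le e^{-\eta\min(t^2,1)}.$$
Plancherel's identity gives $\int|\hat f_i|^2\le2\pi B$.

The characteristic function of the normalized sum is thus bounded by $e^{-\eta t^2}$ for $|t|\le\sqrt n$. Applying the Cauchy–Schwarz inequality to two factors, the integral of its modulus over $|t|>\sqrt n$ is at most $C\sqrt n\,e^{-\eta n}$. Fourier inversion gives $\zeta\le C$ and the second bound in (6).

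Now split the normalized sum into halves $\Sigma_1+\Sigma_2$. By the same argument, each has density at most $C$. The convolution formula gives
$$\zeta(t)\le C\,\mathbb P(|\Sigma_1|\ge|t|/2)+C\,\mathbb P(|\Sigma_2|\ge|t|/2),$$
and Hoeffding's inequality gives the first bound. ∎

### A.3. Proof of Lemma 8

By increasing $C$, we may assume that $nh$ exceeds any fixed constant. Let $L$ bound $|S|$ on $I$, and put $x'=x+h$ and $v=P_{(k)}(x)$. Then $P_{(k)}(x')=v+t_0h$ with $|t_0|\le L$.

For $\psi=1$ and $\psi=p(x')$, define the nondecreasing function
$$Y_\psi(t)=\frac1{nh}\sum_i\psi_i\Big(\mathbf 1\{P_i(x')\le v+th\}-\mathbf 1\{P_i(x)\le v\}\Big),\qquad|t|\le L .$$
Almost surely $Y_1(t_0)=0$, and
$$\frac{T_n(x',\alpha)-T_n(x,\alpha)}h=Y_p(t_0)-\frac1n\sum_ib_i\mathbf 1\{P_i(x)\le v\}. \tag{14}$$

Fix a small $\varepsilon>0$. Except with probability $Ce^{-\eta n}$, we have $|H_x(v)-\alpha|\le\varepsilon$. Condition on such a $v$. Apart from the scenario of rank $k$, the sample consists of $k-1$ independent draws conditioned on $P(x)<v$ and $n-k$ independent draws conditioned on $P(x)>v$. The sum of their laws has density $n(1+O(\varepsilon))$ with respect to the scenario law.

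Each of their terms in $nhY_\psi(t)$ is bounded, and is nonzero with probability $O(h)$. So the conditional mean of $Y_\psi(t)$ is
$$\frac{G_\psi(x',v+th)-G_\psi(x,v)}h+O\Big(\varepsilon+\frac1{nh}\Big).$$
By (4), this tends to $f_*\,\mathbb E_\mu[\psi\,(t-S)]$, uniformly in $t$, as $\varepsilon$, the length of $J$ and $1/(nh)$ tend to zero.

The conditional variance of $nhY_\psi(t)$ is $O(nh)$. By Bernstein's inequality, a fixed deviation of $Y_\psi(t)$ from its mean has probability at most $2e^{-\eta nh}$. Apply this on a finite grid of values of $t$, and use monotonicity in between. Except with probability $Ce^{-\eta nh}$, both functions $Y_\psi$ are then uniformly within any prescribed tolerance of $f_*\,\mathbb E_\mu[\psi(t-S)]$.

On this event, $Y_1(t_0)=0$ forces $t_0$ to be close to $\mathbb E_\mu S$. Hence $Y_p(t_0)$ is close to $-f_*\operatorname{Cov}_\mu(p,S)$. By Hoeffding's inequality, except with probability $Ce^{-\eta n}$, the last average in (14) is close to $\mathbb E[b\mathbf 1\{U(x^*)\le\alpha\}]$, and $n^{-1}\sum_ib_i$ is close to $\mathbb Eb$.

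Finally,
$$g_n(x)=(1-\lambda)T_n(x,1)+(\lambda/\alpha)T_n(x,\alpha)-cx .$$
Comparing with (3), a small enough tolerance puts $(g_n(x')-g_n(x))/h$ within $|g'(x^*)|/2$ of $g'(x^*)$. ∎

## Appendix B. Stability of equilibria

Let $\xi(\pi)$ solve (1) in the sampled market. Near an equilibrium, the excess supply in scenario $i$ is $\xi(\pi)+(\pi_i-a_i)/b_i$. Its Jacobian is
$$A=\operatorname{diag}(1/b_i)+\mathbf 1\,\nabla\xi^{\top},$$
and the linearized tâtonnement has matrix $-A$.

Suppose first that the equilibrium is not a crossing, and label the scenarios by rank. Locally $\xi=\sum_jw_j\pi_j/c$. By the matrix determinant lemma, $A$ has the same characteristic polynomial as $\operatorname{diag}(1/b_i)+\sqrt w\sqrt w^{\top}/c$, which is positive definite. The equilibrium is locally asymptotically stable.

Suppose now that scenarios 1 and 2 cross at the equilibrium, with $S_1>S_2$. The one-sided derivatives of (1) have strictly opposite signs, and $\pi_1\ne\pi_2$. For nearby prices the optimum therefore stays at the kink
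$$\xi\pi_1+\gamma_1\pi_1^2/2=\xi\pi_2+\gamma_2\pi_2^2/2 .$$
With $y_i=x+\gamma_i\pi_i$, differentiation gives $\nabla\xi=(y_1,-y_2,0,\dots,0)/(\pi_2-\pi_1)$. So $A$ is block triangular. Its eigenvalues are the $1/b_i$ for $i\ge3$, and those of a $2\times2$ block with
$$\text{trace}=\frac1{b_1}+\frac1{b_2}+\frac{y_1-y_2}{\pi_2-\pi_1},\qquad \det=\frac{S_2-S_1}{b_1b_2(\pi_2-\pi_1)} .$$
Equality of profits reads $\pi_1(x+y_1)=\pi_2(x+y_2)$. Thus $y_1-y_2$ has the sign of $\pi_2-\pi_1$, and the trace is positive. By (5), the determinant is negative for an upward jump and positive for a downward one. The equilibrium is unstable in the first case and locally asymptotically stable in the second. ∎
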